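\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\title{A short proof of the left eigenvector theorem\\
for the infinite bi-Lanczos method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gaaf and Jarlebring on the left
eigenvectors of the infinite companion matrix of a nonlinear eigenvalue
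problem (NEP). As in their work, the matrix function is analytic in a
closed disk and nonsingular at its center, and the eigenvalues lie in the
open disk. The conjugate transpose of the companion matrix is a weighted
shift plus an operator of finite rank. One Neumann series for the shift
gives the form of the eigenvectors, their membership in the domain, and
both directions of the equivalence with the NEP. The equivalence as stated
in the 2016 preprint lacks a complex conjugate and a normalization. We
supply both and show by examples that neither can be omitted in general.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\DD$ be the open unit disk, let $\rho>0$, and consider a function $M$
with values in $\CC^{n\times n}$ that is analytic in a neighborhood of
$\rho\bar\DD$ and has $M(0)$ nonsingular. The nonlinear eigenvalue problem
(NEP) asks for $\lambda\in\rho\DD$ and nonzero $x,y\in\CC^n$ with
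\begin{subequations}\label{eq:nep}
\begin{align}
M(\lambda)\,x&=0,\label{eq:nepa}\\
M(\lambda)^*y&=0.\label{eq:nepb}
\end{align}
\end{subequations}
Numerical methods for \eqref{eq:nep} are surveyed in \cite{GT}. Some of
them apply a Krylov method to an equivalent linear problem of infinite
dimension, for instance the infinite Arnoldi method \cite{JMM} and a
Lanczos method for symmetric problems \cite{Mele}. Two-sided methods for
polynomial and rational problems are developed in \cite{LMT}. The infinite
bi-Lanczos method of Gaaf and Jarlebring \cite{GJ} approximates both $x$
and $y$ by working with the infinite companion matrix
\begin{equation}\label{eq:A}
\bA:=\be_1\otimes\bN+\bS\otimes I,\qquad
\bN:=\begin{bmatrix}N_1&N_2&\cdots\end{bmatrix},\qquad
N_j:=-\tfrac1j M(0)^{-1}M^{(j)}(0),
\end{equation}
where $\bS\be_j=\frac1j\be_{j+1}$ for $j\ge1$.

The main theorem behind that method, \cite[Thm.~2.2]{GJ}, describes the
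eigenvectors of $\bA^*$ and relates them to \eqref{eq:nepb}. The proof in
\cite{GJ} is the only one we know of. It consists of an induction for the
first block of an eigenvector, a passage to the limit, a second induction
for the other blocks, a separate verification of the converse, and an
estimate of a double series. We replace these five steps by one inversion.
The idea is as follows. With $\bB:=\bS^T\otimes I$ we have
\begin{equation}\label{eq:split}
\bA^*\bw=\bB\bw+\bN^*w_1,
\end{equation}
where $w_1$ is the first block of $\bw$. The equation
$\bar\lambda\bA^*\bw=\bw$ can therefore be written as
$(\bI-\bar\lambda\bB)\bw=\bar\lambda\bN^*w_1$. On the domain chosen in
\cite{GJ} the operator on the left is invertible, and its Neumann series
is precisely the eigenvector formula of \cite{GJ}. Comparing first blocks
gives \eqref{eq:nepb}.

Elimination of this kind is classical. It is used for perturbations of
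finite rank \cite[Ch.~IV, \S6]{Kato} and, in the form of a Schur
complement, for linearizations of analytic operator functions; see
\cite{GKL} and \cite[Ch.~4]{BGKR}. For matrix polynomials, Dopico,
Marcaida, Quintana and Van Dooren \cite[Prop.~3.4]{DMQV} recover left and
right eigenvectors in this way. Our contribution is the observation that
this technique, with an elementary bound for the powers of $\bB$, proves
the whole theorem of \cite{GJ}. We use no result from these references.

Part (i) of \cite[Thm.~2.2]{GJ} is proved below as it stands. Part (ii) is
false as printed, and we prove it with two corrections. First, a solution
$(\lambda,y)$ of \eqref{eq:nepb} corresponds to the eigenvalue
$\bar\lambda^{-1}$ of $\bA^*$, not to $\lambda^{-1}$. Second, to conclude
that a given $y$ solves \eqref{eq:nepb}, the eigenvector must have first
block $M(0)^*y$. The proof in \cite{GJ} uses this normalization, but the
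statement omits it. It is automatic if $\bN^*$ is injective. All
references to \cite{GJ} are to the arXiv version of July 2016; we have not
compared it with the journal version.

Section~\ref{sec:infdim} contains the theorems and their proofs. In
Section~\ref{sec:examples} we show by examples why the statement has the
form it has, and Section~\ref{sec:conclusion} is a brief discussion.

Our notation follows \cite{GJ}. Infinite matrices and vectors are set in
bold, $\be_j$ is the $j$th unit vector, and $w_k$ or $(\bw)_k$ is the
$k$th block of length $n$ of $\bw$. The norm $\|\cdot\|$ is the 2-norm.

\section{The infinite-dimensional eigenvalue problem}\label{sec:infdim}
As in \cite{GJ}, eigenvectors of $\bA$ and $\bA^*$ are sought in the
Banach space
\[
\ell_1(\rho):=\Big\{\bw=[w_k]_{k=1}^\infty:\ 
\|\bw\|_\rho:=\sum_{k=1}^\infty\tfrac{\rho^k}{k!}\|w_k\|<\infty\Big\},
\]
and eigenvalue equations are read block by block. The function $M$ enters
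only through its Taylor series, which in terms of \eqref{eq:A} reads
\begin{equation}\label{eq:taylor}
\sum_{j=1}^\infty\tfrac{\lambda^j}{(j-1)!}N_j=I-M(0)^{-1}M(\lambda).
\end{equation}
This series converges absolutely at $\lambda=\rho$, so that
\begin{equation}\label{eq:summable}
\sum_{j=1}^\infty\tfrac{\rho^j}{j!}\|N_j\|<\infty .
\end{equation}
In particular, $\bN^*z=[N_j^*z]_{j=1}^\infty$ lies in $\ell_1(\rho)$ for
every $z\in\CC^n$.

For completeness we begin with the right eigenvectors. The result and the
argument are those of \cite[Thm.~2.1]{GJ}, which builds on \cite{JMM}.
They are not used afterwards.

\begin{theorem}[Right eigenvectors]\label{thm:right}
Let $M$ be analytic in a neighborhood of $\rho\bar\DD$ with $M(0)$
nonsingular, and let $0<|\lambda|<\rho$.
\begin{itemize}
\item[(i)] Every eigenvector of $\bA$ with eigenvalue $\lambda^{-1}$ has
the form
\begin{equation}\label{eq:v}
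\bv=\Big[\tfrac{\lambda^{j-1}}{(j-1)!}\,x\Big]_{j=1}^\infty,
\qquad x\in\CC^n.
\end{equation}
\item[(ii)] A vector $x\neq0$ satisfies \eqref{eq:nepa} if and only if
\eqref{eq:v} is an eigenvector of $\bA$ in $\ell_1(\rho)$ with eigenvalue
$\lambda^{-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
The block rows of $\lambda\bA\bv=\bv$ after the first say that
$v_{j+1}=\frac{\lambda}{j}v_j$, which is equivalent to \eqref{eq:v}. Such
a vector has bounded blocks and thus lies in $\ell_1(\rho)$. By
\eqref{eq:taylor}, the first block row is then
$x-M(0)^{-1}M(\lambda)x=x$.
\end{proof}

We turn to the main theorem.

\begin{theorem}[Left eigenvectors]\label{thm:left}
Let $M$ be analytic in a neighborhood of $\rho\bar\DD$ with $M(0)$
nonsingular, and let $0<|\lambda|<\rho$. For every $z\in\CC^n$ the series
\begin{equation}\label{eq:G}
\bG z:=\sum_{j=1}^\infty\bar\lambda^j(\bS^T\otimes I)^{j-1}\bN^*z
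\end{equation}
converges in $\ell_1(\rho)$, and the following holds.
\begin{itemize}
\item[(i)] Every eigenvector $\bw\in\ell_1(\rho)$ of $\bA^*$ with
eigenvalue $\bar\lambda^{-1}$ has the form $\bw=\bG z$, namely with
$z=w_1$.
\item[(ii)] Let $y\neq0$ and $z=M(0)^*y$. Then $y$ satisfies
\eqref{eq:nepb} if and only if $\bG z$ is an eigenvector of $\bA^*$ with
eigenvalue $\bar\lambda^{-1}$ and first block $z$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $(\bB\bw)_k=\frac1k w_{k+1}$, we have
$(\bB^j\bw)_k=\frac{(k-1)!}{(k+j-1)!}w_{k+j}$, and therefore
\begin{equation}\label{eq:bound}
\|\bB^j\bw\|_\rho
=\rho^{-j}\sum_{k=1}^\infty\tfrac{k+j}{k}\,
 \tfrac{\rho^{k+j}}{(k+j)!}\|w_{k+j}\|
\le(j+1)\rho^{-j}\|\bw\|_\rho .
\end{equation}
As $|\lambda|<\rho$, the Neumann series $\sum_{j\ge0}(\bar\lambda\bB)^j$
converges in operator norm to the inverse of $\bI-\bar\lambda\bB$ on
$\ell_1(\rho)$. Hence \eqref{eq:G} converges in $\ell_1(\rho)$, and
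$\bG=(\bI-\bar\lambda\bB)^{-1}\bar\lambda\bN^*$. By \eqref{eq:split}, for
$\bw\in\ell_1(\rho)$,
\begin{equation}\label{eq:equiv}
\bar\lambda\bA^*\bw=\bw
\iff(\bI-\bar\lambda\bB)\bw=\bar\lambda\bN^*w_1
\iff\bw=\bG w_1 .
\end{equation}
This proves (i).

For (ii), the first block of \eqref{eq:G} is, by \eqref{eq:taylor},
\begin{equation}\label{eq:first}
(\bG z)_1=\sum_{j=1}^\infty\tfrac{\bar\lambda^j}{(j-1)!}N_j^*z
=z-M(\lambda)^*y .
\end{equation}
So \eqref{eq:nepb} holds if and only if $\bw=\bG z$ has first block $z$.
In that case $\bw\neq0$ and $\bw=\bG w_1$, so $\bw$ is an eigenvector by
\eqref{eq:equiv}.
\end{proof}

Since $\rho\DD$ is invariant under conjugation, part (i) is
\cite[Thm.~2.2(i)]{GJ} with the parameter renamed. The next result shows
that the normalization in part (ii) excludes no eigenvector, and
determines when it can be left out. Note that $\bN^*$ is injective exactly
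when the matrices $M^{(j)}(0)$, $j\ge1$, have no common nonzero left null
vector.

\begin{corollary}\label{cor:norm}
Under the assumptions of Theorem~\ref{thm:left}:
\begin{itemize}
\item[(i)] The map $y\mapsto\bG M(0)^*y$ is an isomorphism from
$\ker M(\lambda)^*$ onto the kernel of $\bI-\bar\lambda\bA^*$ in
$\ell_1(\rho)$. Its inverse is $\bw\mapsto M(0)^{-*}w_1$.
\item[(ii)] If $\bN^*$ is injective, Theorem~\ref{thm:left}(ii) remains
true without the words ``and first block $z$''. If $\bN^*$ is not
injective and $M(\lambda)$ is singular, it becomes false without them.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) restates \eqref{eq:equiv} and \eqref{eq:first}. For (ii), note
that $\bG$ and $\bN^*$ have the same kernel. If $\bw=\bG z$ is an
eigenvector with eigenvalue $\bar\lambda^{-1}$, then $\bG z=\bG w_1$, so
injectivity gives $w_1=z$. Now let $\bN^*u=0$ with $u\neq0$, and let
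$z=M(0)^*y$ for a solution $y\neq0$ of \eqref{eq:nepb}. Then
$\bG(z+u)=\bG z$ is an eigenvector, but \eqref{eq:first} gives
$M(\lambda)^*M(0)^{-*}(z+u)=u\neq0$.
\end{proof}

\begin{remark}[Weaker assumptions]\label{rem:weak}
The proofs use only that $M(0)$ is nonsingular, that $M$ is analytic in
the open disk $\rho\DD$, and that \eqref{eq:summable} holds. By
\eqref{eq:split} and \eqref{eq:bound}, condition \eqref{eq:summable} is
equivalent to $\bA^*$ mapping $\ell_1(\rho)$ into itself. Thus $\rho$ may
also be the radius of convergence of $M$, as suggested in
\cite[\S2]{GJ}, whenever $\bA^*$ is an operator on that space.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A nonreal eigenvalue}
Let $n=1$, $\rho=2$ and $M(\lambda)=1+i\lambda$, so that $\lambda=i$ is an
eigenvalue. Here $\bN^*=i\be_1$ and $\bB\be_1=0$. The series \eqref{eq:G}
is therefore a multiple of $\be_1$, with or without the bar on $\lambda$.
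Since $\bA^*\be_1=i\be_1$, the eigenvalue is $\bar\lambda^{-1}=i$ and not
$\lambda^{-1}=-i$.

\subsection{A problem with a constant row}
Let $\rho=2$, $M(\lambda)=\operatorname{diag}(1-\lambda,1)$, $\lambda=1$
and $y=z=[1\ \ 1]^T$. Then $\bG z=\be_1\otimes[1\ \ 0]^T$ is an
eigenvector of $\bA^*$ with eigenvalue $1$, although
$M(1)^*y=[0\ \ 1]^T\neq0$. The normalization is thus needed even for real
problems and real eigenvalues.

\subsection{A pole on the boundary}
Let $n=1$, $\rho=1$ and $M(\lambda)=(1-2\lambda)/(1-\lambda)$. Then
$N_j=(j-1)!$, and \eqref{eq:summable} fails. At the eigenvalue
$\lambda=\frac12$, the block rows
$\frac12(N_k^*w_1+\frac1kw_{k+1})=w_k$ force $w_k=(k-1)!\,w_1$. Hence
$\|\bw\|_\rho=|w_1|\sum_k\frac1k$, and $\ell_1(\rho)$ contains no
eigenvector for this $\lambda$. So \eqref{eq:summable} cannot simply be
dropped from Remark~\ref{rem:weak}.

\section{Discussion and conclusions}\label{sec:conclusion}
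We have derived the left eigenvector theorem of \cite{GJ}, in corrected
form and on the same domain, from the invertibility of
$\bI-\bar\lambda\bB$ on $\ell_1(\rho)$. Because \eqref{eq:equiv} is a
chain of equivalences, the two directions need no separate treatment.
Because the inverse acts on $\ell_1(\rho)$, membership in the domain needs
no separate estimate. This also closes a gap: the last equality of
\cite[(2.12)]{GJ} loses a factor $(k-1)!$, and with that factor restored
the majorant used there diverges.

The argument also clarifies the role of the domain. On the space of all
sequences, $\bI-\bar\lambda\bB$ annihilates the vectors
$[(k-1)!\,\bar\lambda^{1-k}u]_{k=1}^\infty$ with $u\in\CC^n$. For
$|\lambda|<\rho$ the weights in $\ell_1(\rho)$ exclude all of these except
zero.

Neither correction affects the formulas of \cite[\S3.3]{GJ} for scalar
products and matrix-vector products, since these do not involve $\lambda$
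or $y$. The representation of left Krylov vectors introduced there, as
finite sums $\sum_j\bB^{j-1}\bN^*\tilde a_j$, can be viewed as a truncated
Neumann series with free coefficients.

\end{document}
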